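# Matrix inequalities with a least solution for every right hand side

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when a convex problem with a vector-valued objective and semidefinite constraints has a minimizer, and not just minimal points, for every right hand side. For differentiable data and a pointed ordering cone, we give a necessary and sufficient first order condition, relative to those right hand sides for which Slater's condition holds and a strictly positive scalarization attains its minimum. Our main results concern a single real linear matrix inequality in $n$ variables, with an arbitrary symmetric constant term. Call a pointed closed convex cone in $\mathbb{R}^n$ admissible if every nonempty solution set has a least element in the order it induces. We prove that admissible cones exist only if $n=k(k+1)/2$, that a rank condition characterizes them, and that at most $2^k$ of them are minimal, whatever the size of the matrices. For $k\ge2$, the bound is attained only by the problem of completing a prescribed diagonal of order $k+1$, up to changes of coordinates and zero rows and columns. As a consequence, the closure of the joint range of three real quadratic forms is a convex cone from which at most four disjoint open convex cones have been removed.

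Key words: Vector optimization, ideal minimizers, linear matrix inequalities, least elements, Riccati inequalities, quadratic mappings.

## 1. Introduction

This paper deals with the existence of minimizers in the partial order induced by a cone $K$. A feasible point $x^*$ is a minimizer of $f$ (also called an ideal minimizer) when $f(x)-f(x^*)\in K$ for all feasible $x$. Graña Drummond and Iusem [9] developed optimality conditions and duality for such points in the positive semidefinite order, taking their existence as a hypothesis. It is a strong one: by Kadison's theorem [11], two symmetric matrices have a least upper bound only if they are comparable. Yet some matrix inequalities, like the stabilizable Riccati inequalities of control theory, have an extremal solution whenever they have a solution at all. We ask which constraints behave in this way, and for which orders.

In Section 2 we answer the first question for differentiable convex data. We also show that such problems have linear multipliers under Slater's condition alone, without the second constraint qualification of [9]. The remaining sections concern one linear inequality $P+A(x)\succeq0$, with $P$ ranging over all symmetric matrices and with the order placed on the variable $x\in\mathbb{R}^n$. This covers all one-to-one linear objectives.

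In Section 3 we show that least solutions can exist for all feasible $P$ only if $n=k(k+1)/2$. The minimal ordering cones for which they exist are dual to the holes in the image, under $A^*$, of the positive semidefinite matrices of rank less than $k$. In Section 4 we prove that, for $k\ge2$ and strictly feasible $P$, the least solution is analytic in $P$ and its slack matrix has nullity exactly $k$. Section 5 contains the main results: there are at most $2^k$ holes, and for $k\geq2$ essentially only one inequality has that many.

The closest earlier work is that of Cottle and Veinott [6], who characterized, in terms of bases, the linear systems having a componentwise least solution for every feasible right hand side. Theorem 2 is a semidefinite counterpart of their result. For matrix inequalities, the results we know concern particular structures. Extremal solutions of Riccati inequalities go back to Willems [16]; see [7] for the stochastic case and [8] for analytic dependence on the data. Pates and Rantzer [13] derive linear solutions of Bellman equations on cones from a least element property, which they verify in three special cases.

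On the geometric side, Barvinok [1] proved that there are no holes when $k\ge2$, the matrices have order greater than $k$, and some $A(x)$ is positive definite. For $k=2$ this is the convexity theorem of Brickman [5] and Polyak [14]; see [10] for recent work on three forms. Without definiteness, Blekherman and Dunbar [2], building on work of Agrachev, give topological certificates of infeasibility for systems of three quadrics. We have not found in the literature a bound on the number of holes. Our proofs use Barvinok's theorem, the rank reduction argument of [12], and the idea of facial reduction from [4].

## 2. Solvability of psd-constrained problems

Let $S^r$ be the space of real symmetric matrices of order $r$, with the inner product $\mathrm{tr}[XY]$, and let $S^r_+$ be the positive semidefinite (psd) cone. For a subspace $N\subset\mathbb{R}^r$, let $S(N)$ consist of the matrices in $S^r$ with image contained in $N$. Let $S_+(N)$ consist of the psd ones, and $S_{++}(N)$ of the psd ones with image equal to $N$. We write $T_k=k(k+1)/2$, so that $\dim S(N)=T_{\dim N}$. For $Z=(Z^1,\dots,Z^p)\in S^{r_1}\times\dots\times S^{r_p}$, we put $S_Z=S(\mathrm{Im}\,Z^1)\times\dots\times S(\mathrm{Im}\,Z^p)$.

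We start with a known fact (see [12]).

**Proposition 1.** *Let $h$ be a linear mapping defined on $S^{r_1}\times\dots\times S^{r_p}$, and let $Z\succeq0$. There exists $Z'\succeq 0$ in $S_Z$ such that $h(Z')=h(Z)$ and $h$ is one-to-one on $S_{Z'}$.*

Proof. Among the psd elements of $S_Z$ with image $h(Z)$, take $Z'$ of least total rank. If $h$ vanished at a nonzero element of $S_{Z'}$, we could move from $Z'$ in that direction, or in the opposite one, until the rank drops. □

Let $K$ be a pointed closed convex cone in a Euclidean space $V$, so that its positive dual $K^*$ has nonempty interior. A mapping $f:\mathbb{R}^n\to V$ is $K$-convex if and only if $\langle w,f\rangle$ is convex for all $w\in K^*$ ([9], Proposition 2). When $K$ is a psd cone, $f$ is called psd-convex. Take a $K$-convex $f$ and psd-convex $g_i:\mathbb{R}^n\to S^{r_i}$, all differentiable. Put $g=(g_1,\dots,g_p)$ and consider problem $(CP_b)$:

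$$\min f(x)\qquad\text{s.t.}\quad g_i(x)\preceq b_i\quad(1\le i\le p).$$

Its solutions are the feasible points which minimize $\langle w,f\rangle$ for all $w\in K^*$. For a fixed $w\in K^*$, a feasible $x$ minimizes $\langle w,f\rangle$ if there exists $Z$ with

$$Z\succeq0,\qquad df(x)^*w+dg(x)^*Z=0, \tag{1}$$

$$Z^i(b_i-g_i(x))=0\qquad(1\le i\le p). \tag{2}$$

The converse holds under Slater's condition, i.e. when $g_i(\hat x)\prec b_i$ for some $\hat x$ and all $i$ (see [15]).

If $(CP_b)$ has a solution and $w\in\mathrm{int}\,K^*$, then all minimizers of $\langle w,f\rangle$ are solutions. Thus item i) below says that $(CP_b)$ is solvable whenever Slater's condition holds and one such scalarization attains its minimum.

**Theorem 1.** *For $f$, $g$ and $K$ as above, the following are equivalent.*

*i) For all $b$ satisfying Slater's condition and all $w\in\mathrm{int}\,K^*$, every minimizer of $\langle w,f\rangle$ on the feasible set solves $(CP_b)$.*

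*ii) Whenever $x$, $Z$ and $w\in\mathrm{int}\,K^*$ satisfy (1), it holds that $\mathrm{Im}\,df(x)^*\subset dg(x)^*(S_Z)$.*

*In this case, if $b$ satisfies Slater's condition and $x$ solves $(CP_b)$, there exist linear mappings $\mathbf Z^i:S^{r_i}\to V$ such that*

$$df(x)+\sum_{i=1}^p\mathbf Z^idg_i(x)=0,\qquad \mathbf Z^i(S^{r_i}_+)\subset K,\qquad \mathbf Z^i(b_i-g_i(x))=0. \tag{3}$$

Proof. ($\Rightarrow$) By Proposition 1, we may assume that $dg(x)^*$ is one-to-one on $S_Z$. Taking adjoints, there exists $y$ such that $dg_i(x)y$ is negative definite on $\mathrm{Im}\,Z^i$ for all $i$. Let $b_i=g_i(x)+\Pi_i$, where $\Pi_i$ is the orthogonal projector onto $\mathrm{Ker}\,Z^i$. Taking Schur complements, we see that
$$g_i(x+\varepsilon y)-b_i=-\Pi_i+\varepsilon\, dg_i(x)y+o(\varepsilon)\prec0$$
for small $\varepsilon>0$, so Slater's condition holds.

By (1) and (2), $x$ minimizes $\langle w,f\rangle$. By i), it minimizes $\langle w',f\rangle$ for every $w'\in K^*$. The corresponding multipliers lie in $S_Z$ by (2). Since $K^*$ spans $V$, ii) follows.

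($\Leftarrow$) Let $x$ minimize $\langle w_0,f\rangle$, with $w_0\in\mathrm{int}\,K^*$. By Proposition 1, there is a multiplier $Z_0$ such that $dg(x)^*$ is one-to-one on $S_{Z_0}$. By ii), the equation $df(x)^*w+dg(x)^*\zeta(w)=0$ defines a linear mapping $\zeta:V\to S_{Z_0}$. The point $\zeta(w_0)=Z_0$ is interior to the psd cone of $S_{Z_0}$.

Suppose that $w\in\mathrm{int}\,K^*$ and $\zeta(w)\succeq0$. Then ii), applied to $\zeta(w)$, and injectivity give $Z_0\in S_{\zeta(w)}$, so that $\zeta(w)$ is interior too. Hence the connected set $\zeta(\mathrm{int}\,K^*)$ misses the boundary of this cone, and so $\zeta(w)\succeq0$ for all $w\in K^*$. Each such $\zeta(w)$ satisfies (1) and (2). Therefore $x$ solves $(CP_b)$, and the adjoints of the components of $\zeta$ satisfy (3). □

For $K=S^m_+$, (3) is the first set of optimality conditions of [9]. Example 2 of that paper shows that, in general, it can fail under Slater's condition.

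## 3. Admissible cones

From now on $A:\mathbb{R}^n\to S^r$ is linear, $n\ge1$, and
$$F(P)=\{x\in\mathbb{R}^n: P+A(x)\succeq0\}\qquad(P\in S^r).$$
We call $P$ *feasible* if $F(P)\neq\emptyset$, and *strictly feasible* if $P+A(x)\succ0$ for some $x$. A pointed closed convex cone $K\subset\mathbb{R}^n$ is *admissible* if, for every strictly feasible $P$, the set $F(P)$ has a least element, i.e. a point $x\in F(P)$ with $F(P)\subset x+K$. Such a point is unique, and it remains the least element if $K$ is enlarged.

**Proposition 2.** *If $K$ is admissible and $P$ is feasible, then $F(P)$ has a least element. It is the limit, as $\varepsilon\downarrow0$, of the least elements $x_\varepsilon$ of $F(P+\varepsilon I)$.*

Proof. For $y\in F(P)$ and $\varepsilon\in(0,1]$, the point $x_\varepsilon$ lies in the compact set $(x_1+K)\cap(y-K)$. Every cluster point belongs to $F(P)$ and precedes every $y\in F(P)$. □

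Suppose that $n=T_k$, and define
$$R=A^*(S^r_+),\qquad R_0=\{A^*(Z): Z\succeq0,\ \mathrm{rank}\,Z<k\}.$$
The connected components of $\overline R\setminus\overline{R_0}$ will be called the *holes* of $A$.

**Lemma 1.** *Let $n=T_k$, and let $O\subset\mathbb{R}^n$ be open, connected and disjoint from $R_0$. If $O$ meets $A^*(S_+(M))$ for a subspace $M$, then $M$ contains a $k$-dimensional subspace $N$ such that $O\subset A^*(S_{++}(N))$.*

Proof. By Proposition 1, there is $Z\in S_+(M)$ with $A^*(Z)\in O$ such that $A^*$ is one-to-one on $S(N)$, where $N=\mathrm{Im}\,Z$. Injectivity gives $\dim N\le k$, and $O\cap R_0=\emptyset$ gives $\dim N\ge k$. Thus $A^*$ maps $S(N)$ isomorphically onto $\mathbb{R}^n$. The boundary of the open cone $A^*(S_{++}(N))$ lies in $R_0$, and the result follows because $O$ is connected. □

Applying Lemma 1 to small balls, we see that holes are open subsets of $R$. For a hole $\Omega$, let
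$$\mathcal N_\Omega=\{N:\ \dim N=k,\ \ \Omega\subset A^*(S_{++}(N))\}.$$
This set is nonempty, and $A^*$ is bijective on $S(N)$ for all $N\in\mathcal N_\Omega$. In particular, a mapping with a hole is one-to-one.

**Proposition 3.** *If $\Omega$ is a hole, then its positive dual $\Omega^*$ is admissible. For feasible $P$, denote by $x_\Omega(P)$ the least element of $F(P)$, and put $S_\Omega(P)=P+A(x_\Omega(P))$. Then*

*i) If $x\in F(P)$ and $\mathrm{Ker}(P+A(x))$ contains a member of $\mathcal N_\Omega$, then $x=x_\Omega(P)$.*

*ii) If $P$ is strictly feasible, then $\mathrm{Ker}\,S_\Omega(P)$ contains a member of $\mathcal N_\Omega$.*

*iii) For all feasible $P$, $\dim\mathrm{Ker}\,S_\Omega(P)\ge k$.*

Proof. The cone $\Omega^*$ is pointed because $\Omega$ is open. By (1) and (2), a point $x$ as in i) minimizes $\langle c,\cdot\rangle$ on $F(P)$ for all $c\in\Omega$, i.e. $F(P)\subset x+\Omega^*$.

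Now let $P$ be strictly feasible and fix $c\in\Omega$. Every element of $R$ is bounded below on $F(P)$, since $\langle A^*(Z),x\rangle\ge-\mathrm{tr}[ZP]$ for $Z\succeq0$. As $c\in\mathrm{int}\,R$, its level sets in $F(P)$ are bounded, so it has a minimizer $x$. By (1) and (2), $c\in A^*(S_+(M))$ with $M=\mathrm{Ker}(P+A(x))$. By Lemma 1, $M$ contains a member of $\mathcal N_\Omega$. This proves admissibility, i) and ii). Item iii) follows from ii) and Proposition 2. □

**Theorem 2.** *For a pointed closed convex cone $K\subset\mathbb{R}^n$, the following are equivalent.*

*i) $K$ is admissible.*

*ii) $n=T_k$ for some $k$, there exists $Z\succeq0$ with $A^*(Z)\in\mathrm{int}\,K^*$, and all such $Z$ have rank at least $k$.*

*iii) $n=T_k$ for some $k$, and $\mathrm{int}\,K^*$ is contained in a hole.*

*Moreover, the holes are open convex cones, their duals are precisely the minimal admissible cones, and each admissible cone contains exactly one minimal one.*

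Proof. Assume i). Conditions (1) and (2) for $P=I$ give $K^*\subset R$. Apply Theorem 1 with $f(x)=x$ and $g=-A$. It shows that $A^*(S_Z)=\mathbb{R}^n$ whenever $Z\succeq0$ and $A^*(Z)\in\mathrm{int}\,K^*$. This holds also for the matrix $Z'$ of Proposition 1, so $A^*$ is bijective on $S_{Z'}$. Hence $n=T_k$ with $k=\mathrm{rank}\,Z'\le\mathrm{rank}\,Z$, which gives ii).

Item iii) follows from ii) by Lemma 1. If $\mathrm{int}\,K^*\subset\Omega$, then $\Omega^*\subset K$, and i) follows from Proposition 3.

Finally, let $\Omega$ be a hole. Since $\Omega^*$ is admissible, $\mathrm{int}\,\Omega^{**}$ lies in a hole. It contains $\Omega$, so $\Omega=\mathrm{int}\,\Omega^{**}$. Consequently $\Omega^*\subset K$ if and only if $\mathrm{int}\,K^*\subset\Omega$, and the last assertions follow because holes are disjoint. □

Consider a one-to-one linear objective $f:\mathbb{R}^n\to S^m$, and take $K=f^{-1}(S^m_+)$. Then $\mathrm{int}\,K^*=\{f^*(W):W\succ0\}$. Thus $f$ has a minimizer on every nonempty $F(P)$ if and only if $n=T_k$ and the system
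$$A^*(Z)=f^*(W),\qquad Z\succeq0,\quad W\succ0$$
has solutions, but none with $\mathrm{rank}\,Z<k$.

Example 1. For $X\in S^k$, let $A(X)=J^tXJ-\Phi(X)$, where $J$ is a $k\times r$ matrix and $\Phi$ is linear with $\Phi(S^k_+)\subset S^r_+$. Up to the sign of $X$, this class includes the discrete time Riccati inequalities, deterministic or stochastic. If $A^*(Z)=JZJ^t-\Phi^*(Z)\succ0$ with $Z\succeq0$, then $\mathrm{rank}\,Z\ge k$. So $S^k_+$ is admissible if and only if such a $Z$ exists, which is a stabilizability condition.

Example 2. Let $A_0(x)$ be the matrix of order $k+1$ with zero diagonal and off-diagonal entries $x_{ab}=x_{ba}$. The set $F(P)$ parametrizes the psd matrices with diagonal $d_a=P_{aa}$. For $\sigma\in\{-1,1\}^{k+1}$, put
$$K_\sigma=\{x:\ \sigma_a\sigma_bx_{ab}\le0\ \text{ for all } a\neq b\}.$$
The matrix with entries $\sigma_a\sigma_b\sqrt{d_ad_b}$ gives a least element for $K_\sigma$, so this cone is admissible. If only $d_a$ and $d_b$ are nonzero, then $F(P)$ is a segment parallel to the axis $x_{ab}$. Hence any admissible cone contains half of each coordinate axis, and $K_\sigma$ is minimal. Since $K_\sigma=K_{\sigma'}$ only for $\sigma'=\pm\sigma$, we obtain $2^k$ holes, each of them an open orthant.

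Example 3. Theorem 2 also covers mappings which are not of the form in Example 1 in any coordinates. Let $k\ge2$, and let $A(x)$ be block diagonal, with blocks $A_0(x)$ and $\mathrm{diag}(x_{ab})_{a<b}$. If $Z\succeq0$ and all components of $A^*(Z)$ are negative, the same holds for $A_0^*(Z_{11})$, where $Z_{11}$ is the first diagonal block. By Example 2 and Theorem 2, $\mathrm{rank}\,Z\ge k$ and the nonpositive orthant is admissible for $A$.

Suppose that $x\neq0$ and $A(x)$ has at most one positive eigenvalue. Since $A_0(x)$ already has one, $x\le0$. Moreover some $x_{ab}$ vanishes, because otherwise a principal submatrix of $A_0(x)$ of order three would have zero trace and negative determinant.

In Example 1, each matrix $uu^t$ is sent to a matrix with at most one positive eigenvalue. So if $A\circ L$ had that form, with $L:S^k\to\mathbb{R}^n$ linear, then $\prod_{a<b}L(uu^t)_{ab}$ would vanish identically. One of its factors would vanish too, and $L$ would not be onto.

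## 4. Regularity of least elements

In this section $n=T_k$ and $A$ has a hole. Put $E=\mathrm{Im}\,A$ and $C=S^r_+\cap\mathrm{Ker}\,A^*$. By the separation theorem,

$$P\text{ is strictly feasible}\iff \mathrm{tr}[ZP]>0\ \text{ for all } Z\in C\setminus\{0\}. \tag{4}$$

We say that a subspace $N$ is *free* if $S_+(N)\cap C=\{0\}$. By (4), a psd matrix is strictly feasible if and only if its kernel is free. Let $\mathcal G$ be the set of free subspaces of dimension $k$, with the topology of the Grassmannian. Let $\mathcal M$ be the analytic manifold of psd matrices of rank $r-k$. Its dimension is $T_r-T_k$, and its normal space at $S$ is $S(\mathrm{Ker}\,S)$.

**Proposition 4.** *Let $s>k\ge2$. If an affine subspace of $S^s$ of codimension $T_k$ has a nonempty bounded intersection with $S^s_+$, then this intersection contains a matrix of rank less than $k$.*

Proof. This is the main theorem of [1]. □

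**Theorem 3.** *Let $k\ge2$ and let $\Omega$ be a hole. Then*

*i) No free subspace strictly contains a member of $\mathcal N_\Omega$.*

*ii) For strictly feasible $P$, it holds that $\mathrm{Ker}\,S_\Omega(P)\in\mathcal N_\Omega$, so that $S_\Omega(P)$ has rank $r-k$. The mapping $x_\Omega$ is real analytic on the set of strictly feasible matrices.*

*iii) $\mathcal N_\Omega$ is open in the Grassmannian and is a connected component of $\mathcal G$. Different holes give different components.*

Proof. Fix $c\in\Omega$. By Lemma 1, a $k$-dimensional $N$ belongs to $\mathcal N_\Omega$ if and only if $c\in A^*(S_+(N))$. Also, $\mathcal N_\Omega$ is open: bijectivity of $A^*$ on $S(N)$ and definiteness of the preimage of $c$ both persist under small changes of $N$.

i) If $M$ were such a subspace, then $\{Z\in S_+(M):A^*(Z)=c\}$ would be nonempty with trivial recession cone, hence bounded. Proposition 4 would give $c\in R_0$.

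ii) The matrix $S_\Omega(P)$ is strictly feasible together with $P$, so its kernel $N$ is free. By i) and Proposition 3, ii), $N\in\mathcal N_\Omega$.

Consider the mapping $(S,x)\mapsto S-A(x)$ from $\mathcal M\times\mathbb{R}^n$ to $S^r$. These manifolds have equal dimension. At $(S_\Omega(P),x_\Omega(P))$, the orthogonal complement of the image of the differential is $S(N)\cap\mathrm{Ker}\,A^*=\{0\}$. So there is a local analytic inverse. Since $\mathcal N_\Omega$ is open, Proposition 3, i) shows that its second component is $x_\Omega$.

iii) Clearly $\mathcal N_\Omega\subset\mathcal G$. Suppose that $N_\ell\in\mathcal N_\Omega$ converge to $N\in\mathcal G$, and take $Z_\ell\in S_+(N_\ell)$ with $A^*(Z_\ell)=c$. The $Z_\ell$ are bounded, because otherwise $Z_\ell/\|Z_\ell\|$ would have a cluster point in $S_+(N)\cap C$. Thus $c\in A^*(S_+(N))$, and $\mathcal N_\Omega$ is closed in $\mathcal G$.

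By ii), $P\mapsto\mathrm{Ker}\,S_\Omega(P)$ maps the convex set of strictly feasible matrices continuously into $\mathcal N_\Omega$. It is onto, because it sends the projector onto $N^\perp$ to $N$. So $\mathcal N_\Omega$ is connected, and it is a component of $\mathcal G$.

If $\mathcal N_\Omega=\mathcal N_{\Omega'}$, then $x_\Omega=x_{\Omega'}$ on strictly feasible matrices, by Proposition 3. Then $\Omega^*\cap\Omega'^*$ is admissible, and minimality gives $\Omega=\Omega'$. □

## 5. The number of minimal admissible cones

We keep the assumptions and notation of Section 4, and write $\nu(A)$ for the number of holes. We will bound it by induction on $k$. The first reduction passes to a face of the psd cone.

Let $M$ be the image of a matrix in $C$. Put $U_M=\{x:A(x)M=\{0\}\}$, and let $A_M:U_M\to S(M^\perp)$ be the restriction of $A$. If $U_M=\{0\}$, we set $\nu(A_M)=1$.

**Lemma 2.** *It holds that $\dim U_M=T_j$ for some $j\ge k-\dim M$. Furthermore,*

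*i) If $K$ is admissible for $A$ and $j\geq1$, then $K\cap U_M$ is admissible for $A_M$.*

*ii) For $P\in S_+(M^\perp)$, the matrices $S_\Omega(P)$ take at most $\nu(A_M)$ values as $\Omega$ varies, and each has nullity at least $j+\dim M$.*

Proof. Let $Z\in C$ have image $M$. If $P\in S(M^\perp)$ and $x\in F(P)$, then $\mathrm{tr}[Z(P+A(x))]=0$, so that $x\in U_M$. Hence $F(P)$ is also the solution set for $A_M$. This and Proposition 2 give i), and Theorem 2 gives $\dim U_M=T_j$.

Let $j\ge1$. For each hole $\Omega$, the cone $\Omega^*\cap U_M$ contains the dual of a hole $\Omega'$ of $A_M$. Therefore $x_\Omega(P)=x_{\Omega'}(P)$ for $P\in S_+(M^\perp)$, and ii) follows from Proposition 3, iii) applied to $A_M$. For $j=0$, ii) is immediate.

Finally, take $N'\in\mathcal N_{\Omega'}$, or $N'=\{0\}$ if $j=0$, and let $P$ be the projector onto $(M+N')^\perp$. Then $S_\Omega(P)=P$, and Proposition 3, iii) gives $j+\dim M\ge k$. □

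Next we treat the case in which $C$ contains no definite matrix, which is the case of unbounded solution sets.

**Lemma 3.** *Assume that $k\ge2$ and that $C$ contains no positive definite matrix. Then either $\nu(A)\le2$, or $\nu(A)\le\nu(A')$ for some linear matrix mapping $A'$ in $T_j$ variables, with $2\le j<k$.*

Proof. Let $H$ be the image of a matrix of maximal rank in $C$. Then $C\subset S(H)$ and $\rho=r-\dim H\ge1$. A subspace $N$ is free if and only if $N\cap H$ is free. If $N\in\mathcal N_\Omega$ and $z\notin N+H$, then $N+\mathbb{R}z$ is free, contradicting Theorem 3, i). So $N+H=\mathbb{R}^r$, and $N\cap H$ has dimension $j=k-\rho$.

Let $\mathcal G'$ be the set of free $j$-dimensional subspaces of $H$. On the $k$-dimensional subspaces transversal to $H$, the mapping $N\mapsto N\cap H$ is a fiber bundle with affine fibers. Hence the preimage of a component of $\mathcal G'$ is a connected subset of $\mathcal G$. By Theorem 3, iii), $\mathcal N_\Omega$ is the full preimage of a component $\mathcal N'_\Omega$ of $\mathcal G'$, and different holes give different components. If $j=0$, there is only one hole.

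Assume that $j\ge1$. Let $\Pi$ be the orthogonal projector onto $H$, and put $E'=\Pi E\Pi$. We claim that $\dim E'=T_j$. Consider
$$\Sigma=\{S\in\Pi+E':\ S\succeq0,\ \ \mathrm{Ker}\,S\in\mathcal N_\Omega\}.$$
For $P\in\Pi+E'$ and $Z\in C$ we have $\mathrm{tr}[ZP]=\mathrm{tr}[Z]$. By (4), all such $P$ are strictly feasible. Taking $Z$ with image $H$, we see also that $\Sigma$ is bounded.

The mapping $P\mapsto\Pi S_\Omega(P)\Pi$ is therefore continuous on $\Pi+E'$. Its value at $P$ has kernel $(\mathrm{Ker}\,S_\Omega(P)\cap H)\oplus H^\perp$, which belongs to $\mathcal N_\Omega$, so that value lies in $\Sigma$. By Proposition 3, i), the mapping fixes each point of $\Sigma$. Thus $\Sigma$ is a bounded retract of an affine space, and so it is compact and contractible.

For $S\in\Sigma$, the mapping $A^*$ is one-to-one on $S(\mathrm{Ker}\,S\cap H)$. This means that, within $S(H)$, the space $\Pi+E'$ is transversal at $S$ to the manifold of psd matrices of rank $\dim H-j$. Since $\mathcal N_\Omega$ is open, $\Sigma$ is a manifold without boundary, of dimension $\dim E'-T_j$. A nonempty compact manifold without boundary has nonzero top homology modulo 2, so it is contractible only if it is a point. The claim holds.

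If $j=1$, then $\mathcal G'$ consists of the lines on which a single quadratic form does not vanish. This set has at most two components, so $\nu(A)\le2$.

If $j\ge2$, let $A':\mathbb{R}^{T_j}\to E'\subset S(H)$ be a linear isomorphism. Its adjoint has the same kernel as the restriction of $A^*$ to $S(H)$, and we identify the two. Take $N\in\mathcal N_\Omega$ and $Z\in S_{++}(N)$ with $A^*(Z)\in\Omega$. Using a Schur complement, write $Z=Z'+Z''$, with $Z'\in S_{++}(N\cap H)$ and $Z''$ psd of rank $\rho$.

No $\tilde Z\in S_+(H)$ of rank less than $j$ can have $A^*(\tilde Z)$ close to $A^*(Z')$, because then $A^*(\tilde Z+Z'')\in\Omega\cap R_0$. So $A^*(Z')$ lies in a hole $\Omega'$ of $A'$, and $N\cap H\in\mathcal N_{\Omega'}$. By Theorem 3, iii) for $A'$, we get $\mathcal N_{\Omega'}=\mathcal N'_\Omega$. Hence $\Omega\mapsto\Omega'$ is one-to-one. □

Suppose now that $C$ contains a positive definite matrix, so that $E\cap S^r_+=\{0\}$ and $r>k$. Let $\pi$ be the orthogonal projection of $S^r$ onto $\mathrm{Ker}\,A^*$, a space of dimension $d=T_r-T_k$. Then $D=\pi(S^r_+)$ is a pointed closed convex cone with nonempty interior in this space, and its dual is $C$. By (4), $P$ is strictly feasible if and only if $\pi(P)\in\mathrm{int}\,D$. The next lemma rests on the fact that, at most boundary points of $D$, least elements can merge only in pairs.

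**Lemma 4.** *Assume that $k\ge2$ and that $C$ contains a positive definite matrix. For every $Q$ in a dense subset of $\partial D$, there is a nonzero $Z\in C$ with $\mathrm{tr}[ZQ]=0$, whose image $M$ satisfies*

$$\dim U_M=T_{k-\dim M},\qquad \nu(A)\le2\,\nu(A_M). \tag{5}$$

Proof. Let $\Gamma=\mathcal M\cap\pi^{-1}(\partial D)$. It consists of the matrices in $\mathcal M$ whose kernel is not free. The $k$-dimensional subspaces $N$ such that $A^*$ is not one-to-one on $S(N)$ form an algebraic subset of the Grassmannian, which is proper because $A$ has a hole. So $\Gamma$ is a semialgebraic set of dimension at most $d-1$ in the $d$-dimensional manifold $\mathcal M$.

Stratify $\Gamma$ ([3], Chapter 9), and let $\Gamma_1$ be the union of the strata of dimension at most $d-2$. Near each point of $\Gamma\setminus\Gamma_1$, the set $\Gamma$ is a smooth hypersurface of $\mathcal M$. Let $\Gamma_2$ be the set of psd matrices of rank less than $r-k$, which has dimension $d-k-1$. Then $\pi(\Gamma_1\cup\Gamma_2)$ has dimension at most $d-2$, so its complement in the $(d-1)$-dimensional topological manifold $\partial D$ is dense.

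Take $Q$ in this complement, $P\succeq0$ with $\pi(P)=Q$, and a nonzero $Z\in C$ supporting $D$ at $Q$. Then $P\in S_+(M^\perp)$. For every hole $\Omega$, the matrix $S_\Omega(P)$ projects to $Q$ and has rank at most $r-k$. By the choice of $Q$, it belongs to $\Gamma\setminus\Gamma_1$. Its nullity is thus exactly $k$, and Lemma 2 gives the first equation in (5).

By Theorem 3, iii), the sets
$$\mathcal S_\Omega=\{S\in\mathcal M:\mathrm{Ker}\,S\in\mathcal N_\Omega\}$$
are pairwise disjoint, and both open and closed in $\mathcal M\setminus\Gamma$. A point of $\Gamma\setminus\Gamma_1$ has a neighborhood which $\Gamma$ divides into two connected parts, so it lies in the closure of at most two of these sets. By Proposition 2 and Theorem 3, ii), $S_\Omega(P)$ lies in the closure of $\mathcal S_\Omega$. So at most two holes give the same matrix $S_\Omega(P)$, and the inequality in (5) follows from Lemma 2, ii). □

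**Theorem 4.** *Let $A:\mathbb{R}^n\to S^r$ be linear, with $n=k(k+1)/2$ and $r$ arbitrary. Then $A$ has at most $2^k$ minimal admissible cones, and this bound is attained for every $k$. If $k\ge2$ and $\mathrm{Ker}\,A^*$ contains no positive definite matrix, there are at most $2^{k-1}$.*

Proof. By Theorem 2, we must count holes. For $k=1$ they are open half-lines of $\mathbb{R}$, so there are at most two. For $k\ge2$ both bounds follow by induction from Lemmas 3 and 4. Example 2 attains $2^k$. □

We show next that Example 2 is essentially the only extremal case.

**Theorem 5.** *Let $k\ge2$. A linear mapping $A:\mathbb{R}^{T_k}\to S^r$ has $2^k$ minimal admissible cones if and only if there exist linearly independent $v_1,\dots,v_{k+1}\in\mathbb{R}^r$ such that*

$$\mathrm{Im}\,A=\mathrm{span}\{v_av_b^t+v_bv_a^t:\ 1\le a<b\le k+1\}. \tag{6}$$

Proof. ($\Leftarrow$) After a linear change of coordinates in $\mathbb{R}^n$, the sets $R$ and $R_0$ are those of Example 2.

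($\Rightarrow$) Call $z\in\mathbb{R}^r$ *isotropic* if $zz^t\in C$. By Theorem 4, $C$ contains a positive definite matrix, and in (5) we must have
$$\dim M=1,\qquad \nu(A_M)=2^{k-1}. \tag{7}$$
By density and compactness, every $Q\in\partial D$ satisfies $z^tQz=0$ for some isotropic unit vector $z$.

It follows that the isotropic vectors span $\mathbb{R}^r$. Indeed, suppose that they are all orthogonal to some $v\neq0$. Since $D$ is pointed and $\pi(vv^t)\neq0$, there is $s>0$ with $Q=\pi(I-svv^t)\in\partial D$. But $z^tQz=1$ for every isotropic unit vector $z$, a contradiction.

*Reduction to order $k+1$.* We claim that any mapping with $2^k$ holes, $k\geq1$, has a $(k+1)$-dimensional subspace $Y$ on which $A(x)$ is psd only for $x=0$. For $k=1$, the matrix $A(1)$ is indefinite, and we take a plane on which it remains so.

For $k\ge2$, take $M=\mathbb{R}z$ as in (7). By induction, there is a $k$-dimensional $Y'\subset z^\perp$ with the property for $A_M$, and this is an open condition on $Y'$. The subspace $Ez\subset z^\perp$ has dimension $T_k-T_{k-1}=k$. After perturbing $Y'$, we may thus assume that no nonzero vector of $Ez$ is orthogonal to $Y'$. Put $Y=Y'\oplus\mathbb{R}z$. If $A(x)$ is psd on $Y$, then $z^tA(x)z=0$ forces $A(x)z\perp Y$. So $x\in U_M$, and hence $x=0$. The claim holds.

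Let $B$ be the compression of $A$ to $Y$. By the claim and separation, $A^*(S_+(Y))=\mathbb{R}^n$, so each hole of $A$ lies in a hole of $B$. If two holes $\Omega,\Omega'$ lie in the same hole of $B$, then $\mathcal N_\Omega\cap\mathcal N_{\Omega'}\neq\emptyset$, and $\Omega=\Omega'$ by Theorem 3. Thus $B$ has exactly $2^k$ holes, each containing a hole of $A$.

By the spanning property proved above, applied to $B$, the space $Y$ has a basis $e^1,\dots,e^{k+1}$ of isotropic vectors. In this basis $B(x)$ has zero diagonal. Since $B$ is one-to-one, we can choose coordinates in $\mathbb{R}^n$ so that the quadratic form of $A(x)$ is $\sum_{a<b}x_{ab}q_{ab}$, where $q_{ab}(\sum_iz_ie^i)=z_az_b$. By Example 2, every $K_\sigma$ is contained in a cone admissible for $A$.

*The remaining variables.* By Lemma 2, the space $\{x:A(x)e^i=0\}$ has dimension at least $T_{k-1}$. It is contained in $\{x:x_{ib}=0\text{ for all }b\ne i\}$, which has that dimension, so the two coincide. Hence $q_{ab}$ does not depend on $z_i$ for $i\neq a,b$. Writing vectors as $\sum_iz_ie^i+w$ with $w\in Y^\perp$, we get

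$$q_{ab}=(z_a+\alpha_{ab}(w))(z_b+\alpha_{ba}(w))+\gamma_{ab}(w), \tag{8}$$

with $\alpha_{ab}$ linear and $\gamma_{ab}$ quadratic. To obtain (6), it suffices to show that $\gamma_{ab}=0$ and that $\alpha_{ab}$ does not depend on $b$.

Fix three indices, say $1,2,3$, and apply Lemma 2, i) with $M$ spanned by the other $e^i$. By Theorem 2, for each $\sigma$ the orthant $\{c\in\mathbb{R}^3:\sigma_a\sigma_bc_{ab}<0\}$ contains a nonempty open set $O_\sigma$ which misses the range of $(q_{12},q_{23},q_{31})$.

Fix $w$ and evaluate (8) at $\tau w$, with $\tau\in\mathbb{R}$. With indices taken modulo 3, put
$$y_i=z_i+\tau\alpha_{i,i+1}(w),\qquad \delta_i=\alpha_{i,i-1}(w)-\alpha_{i,i+1}(w),\qquad\gamma_i=\gamma_{i,i+1}(w).$$
The equations $q_{i,i+1}=c_i$ become

$$y_i(y_{i+1}+\tau\delta_{i+1})=\beta_i,\qquad\text{where }\ \beta_i=c_i-\tau^2\gamma_i\quad(i=1,2,3). \tag{9}$$

Compose the three fractional linear mappings $y\mapsto\beta_i/(y+\tau\delta_{i+1})$. The matrix of the composition has determinant $-\beta_1\beta_2\beta_3$ and trace
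$$\theta=\tau(\beta_1\delta_3+\beta_2\delta_1+\beta_3\delta_2)+\tau^3\delta_1\delta_2\delta_3 .$$
Suppose that $\theta^2+4\beta_1\beta_2\beta_3>0$ for some $c\in O_\sigma$ and some $\tau$. After perturbing $c$, all the numbers $\beta_i$ and $\beta_i+\tau^2\delta_i\delta_{i+1}$ are nonzero. The composition is then invertible and has a fixed point on the real projective line. The corresponding cycle $(y_1,y_2,y_3)$ is finite, because $y_{i-1}=\infty$ would force $\beta_i+\tau^2\delta_i\delta_{i+1}=0$. So (9) has a real solution, contrary to the choice of $O_\sigma$. We conclude that

$$\theta^2+4\beta_1\beta_2\beta_3\le0\qquad\text{for all }\sigma,\ \ c\in O_\sigma,\ \ \tau\in\mathbb{R}. \tag{10}$$

If $\gamma_i\neq0$, choose $\sigma$ so that $c_i\gamma_i>0$ on $O_\sigma$, and then $c$ and $\tau$ with $\beta_i=0$. A small change of $c$ makes $\beta_1\beta_2\beta_3$ positive, contradicting (10). So all $\gamma_i$ vanish.

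Now (10) says that $\theta$ is a bounded polynomial in $\tau$. Hence $c_1\delta_3+c_2\delta_1+c_3\delta_2=0$ on an open set, and all $\delta_i$ vanish. Since $w$ and the three indices were arbitrary, $q_{ab}=\ell_a\ell_b$, where the linear forms $\ell_a=z_a+\alpha_{ab}(w)$ do not depend on $b$ and are linearly independent. This is (6). □

We end by restating these results without reference to orders. They describe what remains of the convexity theorems of [1], [5] and [14] when definiteness is dropped.

**Corollary 1.** *Let $k\ge2$, and let $q:\mathbb{R}^r\to\mathbb{R}^{k(k+1)/2}$ have arbitrary real quadratic forms as components. The closure of*
$$\{q(z^1)+\dots+q(z^{k-1}):\ z^1,\dots,z^{k-1}\in\mathbb{R}^r\}$$
*is obtained from the closed convex hull of $q(\mathbb{R}^r)$ by removing at most $2^k$ pairwise disjoint open convex cones. Exactly $2^k$ are removed if and only if the components of $q$ span the same space as the products $\ell_a\ell_b$ $(a<b)$ of $k+1$ independent linear forms.*

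Proof. Write $q(z)=A^*(zz^t)$. The displayed set is $R_0$, and the convex hull of $q(\mathbb{R}^r)$ is $R$. Apply Theorems 2, 4 and 5. □

For $k=2$, the joint range of three quadratic forms thus has at most four holes, all convex. It has four only when, in suitable coordinates, the forms are $z_1z_2$, $z_2z_3$ and $z_3z_1$.
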